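\documentclass[1p,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\begin{frontmatter}

\title{Worst-case gaps of conic relaxations of the gradostat with partial biogas capture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well a relaxation can bound the steady state biogas production of a gradostat when gas is captured from only some of its $n$ tanks. The relaxation may be tailored to the gradostat, but its constraints may not depend on which tanks are captured. For Monod or Contois growth with any fixed parameters, and for $3n\leq m\leq 2^n$, we prove that the best factor that conic relaxations of size $m$ can guarantee on all gradostats is $\sqrt{n/\log m}$, up to powers of $\log n$. Here conic means linear, second-order cone, or semidefinite. Linear cuts attain this factor, although we do not compute them efficiently. The lower bound needs no complexity assumption. It holds on acyclic gradostats with fixed flows in which the only decision is how to allocate a given amount of substrate. In particular, a constant factor can require size $2^{\Omega(n/\log^7n)}$, or $\Omega(n/\log^7n)$ binary variables in a mixed-binary conic program of polynomial size.
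\end{abstract}

\end{frontmatter}

\section{Introduction}

A gradostat is a network of stirred tanks in which microbes consume a substrate and release biogas. Taylor and Rapaport~\cite{TR} maximize the biogas collected at steady state from a set of tanks, $\mathcal{M}$, which we call the capture set. They replace the nonconvex growth constraint with an inequality. For Contois growth this gives a second-order cone program (SOCP), and for Monod growth they obtain an SOCP from convex envelopes.

Their exactness theorem is well suited to the case in which every tank is captured. It need not apply otherwise, and in their four-tank example, removing one tank from the objective makes the relaxation inexact. For such cases they add linear underestimators of the growth, and they mention lift-and-project relaxations as an alternative. This raises the question of how much any strengthening can achieve.

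We answer this question in the worst case, up to logarithmic factors, across the whole range of formulation sizes. The gap of a relaxation is the largest factor by which it overestimates the optimum, taken over all capture sets. As in~\cite{TR}, the capture set enters the objective and not the constraints. Apart from this, the constraints may depend on the gradostat in any way. Our results for $n$ tanks and sizes $3n\leq m\leq 2^n$ are the following.
\begin{itemize}
\item In Section~\ref{s:cuts}, we show that every gradostat has a linear relaxation of size at most $m$ and gap at most $5\sqrt{n\log n/\log m}$ (Theorem~\ref{th:upper}). A gap of $\sqrt{n}$ needs only $n+1$ cuts besides nonnegativity. These are existence statements.
\item In Section~\ref{s:sim}, we show that one substrate and one species suffice to simulate any Boolean formula with three literals per clause, with a logarithmic number of tanks per clause and variable (Theorem~\ref{th:sim}). The growth rate can be Monod or Contois, with any fixed parameters.
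\item In Section~\ref{s:lower}, for the same growth rates, we construct a gradostat on which every second-order cone or semidefinite relaxation of size at most $m$ has gap at least
\[
\frac{c}{\log^{7/2}n}\sqrt{\frac{n}{\log m}},
\]
where $c>0$ depends only on the growth parameters and the yield (Theorem~\ref{th:lower}). Binary variables are allowed, each at the cost of doubling the size.
\end{itemize}

Thus the best guarantee at polynomial size is $\sqrt{n}$ up to logarithms, and cones do essentially no better than well-chosen linear cuts. On the same hard gradostats, the Contois SOCP of~\cite{TR} gives the exact optimum when all tanks are captured. The loss in that case is due entirely to partial capture.

Several lines of work are related to ours. The exactness conditions of~\cite{TR} were extended to multiple reactions and to transients in~\cite{TRD}, and the relaxation was applied to wastewater systems in~\cite{Taylor25}. Maximizing output is NP-hard in chemical reaction networks with many species~\cite{AFMS}. We know of no earlier lower bound on the size of relaxations of the gradostat.

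Our tools come from the theory of extended formulations, in which a small formulation yields a small factorization of a slack matrix~\cite{Yannakakis,GPT,BFPS}. Barvinok~\cite{Barvinok} approximates any symmetric convex body by a polytope of size $m$ within $\sqrt{n/\log m}$, up to a logarithm. Theorem~\ref{th:upper} adapts his tensor power argument, together with the axis-aligned ellipsoids of~\cite{GHIM}. Litvak, Rudelson, and Tomczak-Jaegermann~\cite{LRT} show that this rate is necessary for linear formulations of certain random polytopes. Their examples have a description that grows with $m$, whereas a gradostat of the kind we build has $O(n^2)$ parameters. For stable sets, Bazzi et al.~\cite{Bazzi} give a linear-size formulation with gap $O(\sqrt n)$ and rule out constant gaps at polynomial size.

The closest work on the technical side concerns semidefinite formulations. Lee, Raghavendra, and Steurer~\cite{LRS} obtain lower bounds by approximating semidefinite factors with squares of low-degree polynomials. Exponential bounds have recently been proved for matchings~\cite{OpenAI}, for constraint satisfaction by Kothari and Lin~\cite{KL}, and by way of bounded independence in~\cite{BI}. The use of noise, and the scale $t\log^2t$ in our Lemma~\ref{l:decay}, both appear in the bound of~\cite{KL}, which guided our argument. We claim no priority for the general lemmas of Section~\ref{s:fact}, which may overlap with these works. We prove them here because we need constants that do not depend on the size of the alphabet. Our contribution is the simulation by gradostats and the resulting trade-off between size and gap.

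Section~\ref{s:setup} fixes the model. Section~\ref{s:cuts} proves the upper bound. Sections~\ref{s:sim} and~\ref{s:fact} are independent of each other, and Section~\ref{s:lower} combines them to prove the lower bound.

\section{Setup}\label{s:setup}

\subsection{Definitions}

The set of tanks is $\mathcal{N}=\{1,\dots,n\}$. Tank $i$ has volume $V_i$, exchanges water with the outside at the rates $Q_i^{\rm in}$ and $Q_i^{\rm out}$, and sends the flow $Q_{ij}$ to tank $j$. These quantities are fixed. The throughput of tank $i$ is
\[
Q_i=Q_i^{\rm in}+\sum_jQ_{ji}=Q_i^{\rm out}+\sum_jQ_{ij}>0,
\]
and its residence time is $V_i/Q_i$. The feed concentrations of substrate and biomass, $(S^{\rm in},X^{\rm in})\geq0$, are chosen from a polytope $\Omega$. Given the kinetics $r\geq0$ and the yield $y>0$, a steady state consists of concentrations $S,X\geq0$ that satisfy
\begin{subequations}\label{e:ss}
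\begin{align}
P_i&=V_i\,r(S_i,X_i)\label{e:growth}\\
Q_iS_i&=Q_i^{\rm in}S_i^{\rm in}+\sum_jQ_{ji}S_j-P_i/y\label{e:S}\\
Q_iX_i&=Q_i^{\rm in}X_i^{\rm in}+\sum_jQ_{ji}X_j+P_i\label{e:X}
\end{align}
\end{subequations}
for $i\in\mathcal{N}$. Here $P_i$ is the biogas production of tank $i$, written $V_{ii}T_i$ in~\cite{TR}. We leave out diffusion. Our examples do not use it, and it does not affect the upper bound.

\begin{assumption}\label{a:r}
The kinetics are continuous, $r(0,x)=0$, and there are constants $0<\underline{\mu}\leq\overline{\mu}$ such that for all $s,x\geq0$,
\[
\frac{\underline{\mu}\,sx}{1+s+x}\leq r(s,x)\leq\overline{\mu}\,x.
\]
\end{assumption}
The Monod kinetics, $\mu^{\max}sx/(K+s)$, and the Contois kinetics, $\mu^{\max}sx/(Kx+s)$, satisfy Assumption~\ref{a:r} with $\overline{\mu}=\mu^{\max}$ and $\underline{\mu}=\mu^{\max}/\max\{1,K\}$. Constants in asymptotic notation may depend on $\underline{\mu}$, $\overline{\mu}$, and $y$. Logarithms are to base two unless indicated.

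\begin{definition}
An allocation gradostat has no directed cycles, the same residence time in every tank, and a fixed $X^{\rm in}$. Its set $\Omega$ consists of lower and upper bounds on each $S_i^{\rm in}$, which may coincide, and one equation, $\sum_iQ_i^{\rm in}S_i^{\rm in}=\bar{S}$.
\end{definition}
This equation is the allocation constraint in Use Case~1 of~\cite{TR}.

\subsection{Objectives}

Let $\mathcal{K}\subset\mathbb{R}^n_+$ be the set of production vectors $P$ of all steady states with feeds in $\Omega$. We assume that it is nonempty. It is bounded, because summing (\ref{e:S}) gives $\sum_iP_i\leq y\sum_iQ_i^{\rm in}S_i^{\rm in}$. For $\mathcal{M}\subseteq\mathcal{N}$, let
\[
P(\mathcal{M})=\sum_{i\in\mathcal{M}}P_i,\qquad \opt(\mathcal{M})=\sup_{P\in\mathcal{K}}P(\mathcal{M}).
\]

\subsection{Problem statement}

A semidefinite set of order $m\geq1$ has the form
\begin{equation}\label{e:lmi}
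\left\{P:\ (P,\xi)\in\mathcal{L}\textrm{ and }\Psi(P,\xi)\succeq0\textrm{ for some }\xi\right\},
\end{equation}
where $\xi$ is a real vector of any length, $\mathcal{L}$ is an affine subspace, and $\Psi$ is an affine map into the symmetric $m\times m$ matrices.

\begin{definition}
A relaxation is a finite union of semidefinite sets, $\mathcal{R}$, that contains $\mathcal{K}$. Its size is the sum of their orders. Its gap, $\gap(\mathcal{R})$, is the infimum of all $\Gamma\geq1$ such that
\[
\sup_{P\in\mathcal{R}}P(\mathcal{M})\leq\Gamma\opt(\mathcal{M})\quad\textrm{for all }\mathcal{M}\subseteq\mathcal{N}.
\]
\end{definition}

Continuous variables and linear equations are free in this count. A linear inequality adds one to the order, and a second-order cone of dimension $k$ adds at most $k$. The Contois and Monod envelope SOCPs of~\cite{TR}, with or without underestimators, therefore have size $O(n)$ on allocation gradostats. A program of order $m$ with $k$ binary variables is a union of $2^k$ semidefinite sets and has size at most $2^km$. We seek the smallest gap that relaxations of size at most $m$ can guarantee on all gradostats with $n$ tanks.

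\section{Linear cuts}\label{s:cuts}

Each capture set gives a valid inequality, $P(\mathcal{M})\leq\opt(\mathcal{M})$, which we call its cut. A few of these cuts control all of the others.

\begin{theorem}\label{th:upper}
Let $d\geq1$ be an integer and $R=\binom{n+d-1}{d}$. Every gradostat has a relaxation with gap at most $R^{1/(2d)}$ that consists of $P\geq0$, linear equations, and at most $R+1$ cuts. Consequently, for $3n\leq m\leq2^n$ it has a linear relaxation of size at most $m$ and gap at most $5\sqrt{n\log n/\log m}$.
\end{theorem}

\begin{pf}
Impose $P_i=0$ whenever $\opt(\{i\})=0$, and disregard these tanks. If no tanks remain, we are done. For each nonempty set $\mathcal{M}$ of remaining tanks, expand
\[
\left(P(\mathcal{M})/\opt(\mathcal{M})\right)^d=\sum_\alpha f_\alpha(\mathcal{M})P^\alpha
\]
in the at most $R$ monomials of degree $d$. The coefficients are nonnegative, and they are all positive when $\mathcal{M}$ contains every remaining tank.

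Let $a$ maximize $\prod_\alpha a_\alpha$ over the convex hull of the vectors $(f_\alpha(\mathcal{M})^2)_\alpha$. Then $a>0$, and first-order optimality gives $\sum_\alpha f_\alpha(\mathcal{M})^2/a_\alpha\leq R$ for every $\mathcal{M}$. By Carath\'eodory's theorem, $a$ is a convex combination of the vectors of at most $R+1$ sets $\mathcal{M}_j$. If $P\geq0$ satisfies their cuts, then
\[
\sum_\alpha a_\alpha P^{2\alpha}\leq\max_j\Big(\sum_\alpha f_\alpha(\mathcal{M}_j)P^\alpha\Big)^2\leq1.
\]
The Cauchy--Schwarz inequality now gives $\sum_\alpha f_\alpha(\mathcal{M})P^\alpha\leq\sqrt{R}$ for every $\mathcal{M}$, which is the first claim.

For the second, take $d=\lfloor\log(m/3)/\log n\rfloor$. Then $1\leq d\leq n$ and $d\geq\log m/(4\log n)$. The size is at most $n+n^d+1\leq m$, and $R^{1/(2d)}\leq\sqrt{2en/d}\leq5\sqrt{n\log n/\log m}$.\qed
\end{pf}

\section{Simulation of Boolean formulas}\label{s:sim}

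In this section Assumption~\ref{a:r} holds, and every tank has residence time $\theta=1/(2\overline{\mu})$. We describe a stream by the pair $(s,x)=(yS,X)$, and call $z=s+x$ its total. Let
\[
\gamma=\frac{\theta\underline{\mu}}{\max\{1,y\}}\leq\frac12,\qquad g=1+\frac{\gamma}{3},\qquad\kappa=\frac{\gamma}{40}.
\]
If the streams entering a tank mix to $(s,x)$, then by (\ref{e:ss}) its state $(s',x')$ satisfies
\begin{equation}\label{e:tank}
s-s'=x'-x=\theta\,r(s'/y,x')\in\left[\frac{\gamma s'x'}{1+z},\ \frac{x'}{2}\right].
\end{equation}
A nonnegative solution exists by the intermediate value theorem on $s'\in[0,s]$. An acyclic gradostat therefore has a steady state for every feed.

\subsection{Cascades}

A cascade is a line of tanks in which only the first tank receives outside streams.

\begin{lemma}\label{l:cascade}
Suppose a cascade of $L$ tanks has inlet $(s,x)$ and outlet $(s_L,x_L)$. Then $s_L+x_L=z$ and $x\leq x_L\leq2^Lx$. If $z\geq1/2$ and $x>0$, then $s_L/x_L\leq g^{-L}s/x$.
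\end{lemma}

\begin{pf}
It suffices to consider one tank. The first two claims are immediate from (\ref{e:tank}). For the third,
\[
\frac{s}{x}-\frac{s'}{x'}=\frac{z(x'-x)}{xx'}\geq\frac{\gamma z}{1+z}\cdot\frac{s'}{x}\geq\frac{\gamma}{3}\cdot\frac{s'}{x'},
\]
and so $s/x\geq gs'/x'$.\qed
\end{pf}

A cascade thus amplifies a trace of biomass when it is supplied with substrate, and cannot do so otherwise. We use this to test which tanks have been fed.

\subsection{The network}

\begin{theorem}\label{th:sim}
Let $\varphi$ be a formula in conjunctive normal form with $p$ variables, $M-p$ clauses, and one to three literals per clause. Let $0<\delta\leq1$. There is an allocation gradostat with $O(M\log(2M/\delta))$ tanks, among them collectors numbered $1,\dots,p$, with the following properties.
\begin{enumerate}
\item For each satisfying assignment $\beta\in\{0,1\}^p$, some $P\in\mathcal{K}$ has $P_j\geq\kappa\beta_j$ for all $j\leq p$.
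\item For each $P\in\mathcal{K}$, either $P_j\leq\delta$ for all $j\leq p$, or there is a satisfying assignment $\beta$ with $P_j\leq\beta_j+\delta$ for all $j\leq p$.
\end{enumerate}
\end{theorem}

\begin{pf}
Let $B=p+1$ and $L_0=\lceil\log_g(36MB/\delta)\rceil$. For $h=1,2,3$, let
\[
\epsilon_h=\frac{2^{-L_{h-1}}}{4B},\qquad L_h=\left\lceil\log_g(4B/\epsilon_h)\right\rceil.
\]
Each $L_h$ is $O(\log(2M/\delta))$. We describe the network from upstream to downstream. Any throughput that is not passed on leaves the system. Every external stream will have total at most $B$, and hence so will every internal stream.

\emph{Sources.} Each of the $2p$ literals $l$ has a tank with inflow $3(M+p)$ and feed $(u_l,0)$. These are the only variable feeds, and they are subject to
\begin{equation}\label{e:budget}
0\leq u_l\leq B,\qquad\sum_lu_l=pB.
\end{equation}
By Lemma~\ref{l:cascade}, the outlet of the source is also $(u_l,0)$. We call $l$ fed if $u_l\geq1$, and empty if $u_l=0$.

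\emph{Detectors.} We form triples of literals, repeating literals where needed. Each clause gives the triple of the negations of its literals, and each variable $j$ gives $(j,\neg j,\neg j)$. We call these $M$ triples forbidden. Each variable $j$ also has the output triple $(\neg j,\neg j,\neg j)$.

Every triple has a detector made of three cascades with unit throughput, traversed in the order $h=3,2,1$. Cascade $h$ has $L_h$ tanks. It receives the flow $1-\epsilon_h$ from the source of the $h$th literal, and the flow $\epsilon_h$ of a signal. The signal is an external stream $(0,1)$ if $h=3$, and the outlet of cascade $h+1$ otherwise. There are $3(M+p)$ such cascades, so the sources can supply them.

Suppose all three literals are fed. If the signal of cascade $h$ has biomass at least $1/4$, then its inlet has $z\geq1/2$ and $s/x\leq4B/\epsilon_h$. By Lemma~\ref{l:cascade}, its outlet has $x\geq z/2\geq1/4$. The outlet of the detector therefore has $x\geq1/4$, and we call the detector high.

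Suppose instead that the $h$th literal is empty. The outlet of cascade $h$ then has $x\leq z\leq\epsilon_hB$. The bound $x\leq\epsilon_hB$ passes downstream, because it implies that the outlet of cascade $h-1$ has $x\leq2^{L_{h-1}}\epsilon_{h-1}\epsilon_hB\leq\epsilon_{h-1}B$. The outlet of the detector therefore has $x\leq2^{-L_0}/4$, and we call the detector low.

\emph{Alarm.} One tank with throughput $M$ receives the outlets of the forbidden detectors. Its biomass is at least $1/(4M)$ if one of them is high, and at most $2^{-L_0}/2$ if all are low.

\emph{Guards.} Each variable $j$ has a cascade of $L_0$ tanks with unit throughput. It receives the flow $1/(4B)$ from the alarm, the flow $1/(4B)$ from output detector $j$, and the rest as an external stream $(1,0)$. Its total lies in $[1/2,3/2]$.

If output detector $j$ or some forbidden detector is high, the inlet has $x\geq1/(16MB)$ and $s/x\leq24MB$. The outlet then has $s\leq36MBg^{-L_0}\leq\delta$. If all of these detectors are low, the inlet has $x\leq2^{-L_0}/4$. The outlet then has $x\leq1/4$ and $s\geq1/4$.

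\emph{Collectors.} Collector $j$ is one tank with unit throughput. Half of its flow comes from guard $j$, and half is an external stream $(0,1)$. Let $s$ be the substrate in the guard's outlet. The collector has biomass at least $1/2$ and total at most $5/4$, so (\ref{e:tank}) gives $P_j\geq(2\gamma/9)(s/2-P_j)$. Hence
\begin{equation}\label{e:collector}
\gamma s/10\leq P_j\leq s/2\leq1.
\end{equation}

This is an allocation gradostat with the stated number of tanks. To prove the first property, set $u_l=B$ for the true literals of $\beta$ and $u_l=0$ for the others. Every forbidden triple contains an empty literal, and so does output triple $j$ if $\beta_j=1$. In that case guard $j$ releases $s\geq1/4$, and (\ref{e:collector}) gives $P_j\geq\kappa$.

To prove the second, take any feed that satisfies (\ref{e:budget}). If all literals of some forbidden triple are fed, then $P_j\leq\delta$ for all $j\leq p$. Otherwise, no variable has both of its literals fed. Every variable has at least one fed literal, for if not,
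\[
\sum_lu_l<2+(p-1)(B+1)=pB.
\]
The fed literals thus define an assignment $\beta$, and it satisfies every clause. If $\beta_j=0$, then output detector $j$ is high and $P_j\leq\delta$. If $\beta_j=1$, we use $P_j\leq1$.\qed
\end{pf}

With Monod or Contois growth, these gradostats are well behaved under full capture. The specific growth rate decreases in $x'$ when the total $z$ is fixed, and it is at most $1/(2\theta)$. The function $\psi_z(x')=x'-\theta r((z-x')/y,x')$ is therefore strictly increasing on $[0,z]$. Equation (\ref{e:tank}) reads $\psi_z(x')=x$, so each feed has exactly one steady state.

Relaxing (\ref{e:growth}) to $P_i\leq V_ir(S_i,X_i)$, as in~\cite{TR}, leaves the totals unchanged and gives $\psi_z(x')\leq x$. By induction along the flow, the relaxed biomass is at most the true biomass in every tank. Since $P(\mathcal{N})=\sum_i(Q_i^{\rm out}X_i-Q_i^{\rm in}X_i^{\rm in})$, the relaxed optimum for $\mathcal{M}=\mathcal{N}$ equals $\opt(\mathcal{N})$.

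\section{Semidefinite factorizations}\label{s:fact}

Let $\Sigma$ be an alphabet with $q\geq2$ symbols. The agreement of two words $w,v\in\Sigma^\ell$ is $A(w,v)=|\{i:w_i=v_i\}|$. In this section we show that small semidefinite programs cannot certify that a typical word has low agreement with every word of a suitable code.

\subsection{Notation}

We consider functions $F$ on $\Sigma^\ell$ whose values are real matrices with $m$ columns. Let $|F|^2=\tr(F^\top F)/m$ and $\|F\|_p=(\E|F|^p)^{1/p}$, where the word is uniformly random.

Fix a real orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ of the functions on $\Sigma$. The products $\chi_\alpha(w)=\prod_i\chi_{\alpha_i}(w_i)$ form an orthonormal basis on $\Sigma^\ell$. The degree $|\alpha|$ is the number of nonzero entries of $\alpha$. We write $F^{=k}$, $F^{\leq k}$, and $F^{>k}$ for the parts of $F$ of the indicated degrees.

The noise operator $\mathcal{H}_\tau$ resamples each coordinate independently with probability $1-e^{-\tau}$ and takes the expectation. It multiplies $F^{=k}$ by $e^{-k\tau}$, preserves the semidefinite order, and satisfies $\mathcal{H}_\tau\mathcal{H}_{\tau'}=\mathcal{H}_{\tau+\tau'}$.

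We will use an inequality of Bourgain~\cite{Bourgain}; see Theorem~10.39 of~\cite{ODonnell}. There is an absolute constant $C_0\geq1$ such that for all $q$, $\ell$, $d$, and real-valued $F$,
\begin{equation}\label{e:bourgain}
\|F^{\leq d}\|_6\leq C_0^d\|F\|_6.
\end{equation}
It extends to matrix values. To see this, apply it to the inner product of $F$ with a standard Gaussian matrix, and average the sixth powers.

Let $U$ take positive semidefinite $m\times m$ values. A factor of $U$ is a function $F$, with any number of rows, such that $F^\top F=U$. Define
\[
\omega(U)=\E\tr U/m,\qquad e_k(U)=\inf\left\{\|F^{>k}\|_2^2:\ F^\top F=U\right\}.
\]
Every factor has $\|F\|_2^2=\omega(U)$, so $e_k(U)\leq\omega(U)$. The functional $e_k$ is positively homogeneous, and stacking factors shows that it is subadditive.

\subsection{Low-degree factors}

\begin{lemma}\label{l:split}
Let $F$ be a factor of $U$, $\nu_j=\|F^{=j}\|_2^2$, $\pi=1-e^{-\tau}$, and $b\in[0,\infty]$. Then $\mathcal{H}_\tau U=G^\top G+R$, where $R\succeq0$ and, with $N_j\sim\Bin(j,\pi)$,
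\begin{align*}
\omega(R)&=\sum_j\nu_j\Pr(N_j>b),\\
\|G^{>k}\|_2^2&=\sum_j\nu_j\Pr(N_j\leq b,\ j-N_j>k)\quad\textrm{for all }k.
\end{align*}
In particular, $e_k(\mathcal{H}_\tau U)\leq e_k(U)$.
\end{lemma}

\begin{pf}
Let $J$ be the set of resampled coordinates. Expand $F$ in these coordinates as $F(w)=\sum_\eta\chi_\eta(w_J)F_{J,\eta}(w_{J^c})$. Averaging over $w_J$ and then $J$ gives
\[
\mathcal{H}_\tau U=\sum_J\Pr(J)\sum_\eta F_{J,\eta}^\top F_{J,\eta}.
\]
Let $G$ stack the matrices $\sqrt{\Pr(J)}F_{J,\eta}$ with $|\eta|\leq b$, and let $R$ be the sum of the other terms. For each $J$, the coefficient of $\chi_\alpha$ in $F$ appears once, in $F_{J,\alpha_J}$ at degree $|\alpha|-|\alpha_J|$. Both formulas follow because $|\alpha_J|\sim\Bin(|\alpha|,\pi)$. For the last claim, take $b=\infty$.\qed
\end{pf}

The next lemma rests on a simple observation. If $0\preceq F\preceq I$, then $F$ is the sum of the square $F^2$ and a remainder between $0$ and $I/4$. We apply this repeatedly, and use Lemma~\ref{l:split} to return the high-degree part of each square to the remainder.

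\begin{lemma}\label{l:decay}
Let $h\geq1$ be an integer, $t=2^h$, and $k=1152\,th^2$. If $0\preceq U\preceq I$, then $e_k(\mathcal{H}_1U)\leq(3/4)^t$.
\end{lemma}

\begin{pf}
We show by induction on $a=0,\dots,t$ that for all $0\preceq U\preceq I$,
\begin{equation}\label{e:ind}
e_k(\mathcal{H}_{a/t}U)\leq(3/4)^a\sqrt{\omega(U)}.
\end{equation}
Write $\omega=\omega(U)\leq1$. The case $a=0$ holds because $e_k(U)\leq\omega$, and the case $a=t$ implies the lemma.

Let $\Delta=288\,th$, $k_j=2(h+j)\Delta$, and $\varepsilon_j=\exp(-6\cdot2^j)$, so that $k_h=k$. We first construct $F_0,\dots,F_h$ and $R_0,\dots,R_{h-1}$ with $F_j^\top F_j\preceq I$, $\|F_j\|_2^2\leq\omega$, $0\preceq R_j\preceq I$, and
\begin{gather}
\mathcal{H}_{2^j/t}\big(F_j^\top F_j\big)=F_{j+1}^\top F_{j+1}+R_j,\label{e:stage}\\
\|F_j^{>k_j}\|_2^2\leq\varepsilon_j\omega,\qquad\omega(R_j)\leq2\varepsilon_j\omega.\label{e:tails}
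\end{gather}
Take $F_0=\mathcal{H}_{1/t}U$. It has the required properties because $0\preceq F_0\preceq I$, $\|U\|_2^2\leq\omega$, and $e^{-2k_0/t}\leq\varepsilon_0$.

Given $F_j$ with $j<h$, apply Lemma~\ref{l:split} with $\tau=2^j/t$ and $b=\pi(k_j+\Delta)=\pi(k_{j+1}-\Delta)$. This gives (\ref{e:stage}), and hence the bounds by $I$ and by $\omega$. Because $\pi\geq2^{j-1}/t$, the Chernoff bounds show that $\Pr(\Bin(k_j,\pi)>b)$ and $\Pr(\Bin(k_{j+1},\pi)\leq b)$ are both at most
\[
\exp\left(-\pi\Delta^2/(3k)\right)=\exp(-24\pi t)\leq\varepsilon_{j+1}.
\]
In the formula for $\omega(R_j)$, the degrees up to $k_j$ contribute at most $\varepsilon_{j+1}\omega$, and the higher degrees at most $\varepsilon_j\omega$. In the formula for $\|F_{j+1}^{>k_{j+1}}\|_2^2$, only degrees above $k_{j+1}$ appear, and they contribute at most $\varepsilon_{j+1}\omega$. This proves (\ref{e:tails}).

Now let $1\leq a\leq t$, and choose $i$ with $2^i\leq a<2^{i+1}$. Iterating (\ref{e:stage}) gives
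\[
\mathcal{H}_{a/t}U=\mathcal{H}_{(a-1)/t}\big(F_0-F_0^2\big)+\sum_{j<i}\mathcal{H}_{(a-2^{j+1})/t}R_j+\mathcal{H}_{(a-2^i)/t}\big(F_i^\top F_i\big).
\]
We bound $e_k$ on each of the three parts.
\begin{itemize}
\item The function $4(F_0-F_0^2)$ lies between $0$ and $I$, and $\omega(4(F_0-F_0^2))\leq4\omega$. By induction, the first part contributes at most $\frac14(3/4)^{a-1}\sqrt{4\omega}=\frac23(3/4)^a\sqrt{\omega}$.
\item By induction and (\ref{e:tails}), the sum contributes at most
\[
(3/4)^a\sqrt{2\omega}\,\sum_{j\geq0}\left(\tfrac{16}{9}e^{-3}\right)^{2^j}\leq0.15\,(3/4)^a\sqrt{\omega}.
\]
\item By Lemma~\ref{l:split} and (\ref{e:tails}), the last part contributes at most $\varepsilon_i\omega\leq e^{-3a}\sqrt{\omega}\leq0.07\,(3/4)^a\sqrt{\omega}$.
\end{itemize}
The three constants sum to less than one, which proves (\ref{e:ind}).\qed
\end{pf}

\begin{lemma}\label{l:smooth}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $d\geq2$ be an integer, $\rho=c_1/\log^2d$, and $e^{-\tau}=\rho$. If $0\preceq U\preceq I$, then some $G$ of degree at most $d$ satisfies
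\[
\|\mathcal{H}_\tau U-G^\top G\|_2\leq\sqrt{m}\,2^{-d}.
\]
\end{lemma}

\begin{pf}
Let $\Lambda\geq2$ be an absolute constant, to be fixed below. Let $t$ be the least power of two with $(3/4)^t\leq\Lambda^{-d}$, and let $k$ be as in Lemma~\ref{l:decay}. Then $d\leq k=O(d\log^2d)$. We can therefore choose $c_1$ so that $e^2k\rho/d\leq1/\Lambda$ for all $d\geq2$. In particular, $\tau>1$.

By Lemma~\ref{l:decay}, $\mathcal{H}_1U$ has a factor whose part above degree $k$ has squared norm at most $2\Lambda^{-d}$. Apply Lemma~\ref{l:split} to it with time $\tau-1$ and $b=\infty$. We obtain a factor $F$ of $\mathcal{H}_\tau U$ for which $Z=F^{>d}$ satisfies
\[
\|Z\|_2^2\leq2\Lambda^{-d}+\Pr(\Bin(k,e\rho)>d)\leq2\Lambda^{-d}+(e^2k\rho/d)^d\leq3\Lambda^{-d}.
\]
Since $F^\top F\preceq I$, we have $|F|\leq1$, and (\ref{e:bourgain}) gives $\|Z\|_6\leq2C_0^d$. By the Cauchy--Schwarz inequality,
\[
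\|Z\|_4^4\leq\|Z\|_2\|Z\|_6^3\leq14\big(C_0^3/\sqrt{\Lambda}\big)^d.
\]
Let $G=F-Z$. Then $\mathcal{H}_\tau U-G^\top G=F^\top Z+Z^\top F-Z^\top Z$. The operator norms of $F$ and $Z$ are at most $1$ and $\sqrt{m}|Z|$, so
\[
\|\mathcal{H}_\tau U-G^\top G\|_2\leq2\|Z\|_2+\sqrt{m}\|Z\|_4^2.
\]
This is at most $\sqrt{m}\,2^{-d}$ if $\Lambda$ is large enough in terms of $C_0$.\qed
\end{pf}

\subsection{Agreement with a code}

\begin{lemma}\label{l:rank}
Let $d$ and $\rho$ be as in Lemma~\ref{l:smooth}, with $4d\leq\ell$. Let $v$ be a random word with support $\mathcal{C}$, any $4d$ coordinates of which are independent and uniform. Let $\mathcal{W}\subseteq\Sigma^\ell$ contain all but a fraction $\varepsilon$ of the words. Suppose that $0\leq b\leq\ell$ and
\[
b-A(w,v)=\tr\big(U(w)Y(v)\big),\qquad w\in\mathcal{W},\ v\in\mathcal{C},
\]
for positive semidefinite matrices of order at most $m$. Then
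\[
b/\ell\geq\rho-m^22^{-d}-2q\sqrt{\varepsilon}.
\]
\end{lemma}

\begin{pf}
We first rescale the matrices, in the spirit of~\cite{BDP}. Restrict them to the sum of the ranges of the $Y(v)$. We may take $m$ to be its dimension. Let $\bar{Y}$ maximize the determinant over the convex hull of the $Y(v)$. Replace $Y$ by $\bar{Y}^{-1/2}Y\bar{Y}^{-1/2}$ and $U$ by $\bar{Y}^{1/2}U\bar{Y}^{1/2}$. First-order optimality gives $\tr Y(v)\leq m$. Since $I$ is now a convex combination of the $Y(v)$, we also have $\tr U(w)\leq b$, and thus $U(w)\preceq\ell I$.

Set $U=0$ outside $\mathcal{W}$, and let $\iota$ be the indicator of the complement of $\mathcal{W}$. For all $w\in\Sigma^\ell$ and $v\in\mathcal{C}$,
\begin{equation}\label{e:identity}
b-A(w,v)=\tr\big(U(w)Y(v)\big)+\iota(w)\big(b-A(w,v)\big).
\end{equation}
We apply $f\mapsto(\mathcal{H}_\tau f)^{\leq2d}$ to (\ref{e:identity}) in the variable $w$, set $w=v$, and average over $v$. By independence, every function $f$ satisfies
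\begin{equation}\label{e:transfer}
\E_v\big|f^{\leq2d}(v)\big|^2=\|f^{\leq2d}\|_2^2\leq\|f\|_2^2.
\end{equation}

The left side of (\ref{e:identity}) has degree one in $w$. It becomes $b-\ell(\rho+(1-\rho)/q)$, which is at most $b-\rho\ell$.

By Lemma~\ref{l:smooth}, $\mathcal{H}_\tau U=\ell(G^\top G+E)$, where $G^\top G$ has degree at most $2d$ and $\|E\|_2\leq\sqrt{m}\,2^{-d}$. We have $\tr(G(v)^\top G(v)Y(v))\geq0$. The Frobenius norms of $Y(v)$ and $E^{\leq2d}(v)$ are at most $m$ and $\sqrt{m}|E^{\leq2d}(v)|$. By (\ref{e:transfer}), the first term on the right becomes at least $-\ell m^22^{-d}$.

The last term is $b\,\iota(w)-\sum_{i,\sigma}\mathbf{1}[v_i=\sigma]\,\iota(w)\mathbf{1}[w_i=\sigma]$. Each of the indicator functions of $w$ here has norm at most $\sqrt{\varepsilon}$. By (\ref{e:transfer}), this term becomes at least $-(b+\ell q)\sqrt{\varepsilon}\geq-2\ell q\sqrt{\varepsilon}$. Combining the three estimates proves the lemma.\qed
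\end{pf}

\section{Lower bound on the gap}\label{s:lower}

We need two more lemmas, both standard. The first is the factorization principle of~\cite{Yannakakis,GPT}, stated for unions and without a constraint qualification. The second is a sparse version of the Gilbert--Varshamov argument.

\begin{lemma}\label{l:factor}
Let $\mathcal{R}$ be a relaxation of size at most $m$. Let $P^v$ be finitely many points of $\mathcal{R}$, and let $f_w$ be affine functions that are nonnegative on $\mathcal{R}$. Then $f_w(P^v)=\tr(U(w)Y(v))$ for positive semidefinite matrices of order at most $2m$.
\end{lemma}

\begin{pf}
Suppose first that $\mathcal{R}$ is a single set (\ref{e:lmi}). Choose feasible points $\zeta_v=(P^v,\xi_v)$, and let $\mathcal{Z}\subseteq\mathcal{L}$ be their affine hull and $\bar{\zeta}$ their average. Each $\Psi(\zeta_v)$ vanishes on the kernel of $\Psi(\bar{\zeta})$, and hence so does $\Psi(\zeta)$ for all $\zeta\in\mathcal{Z}$. After restricting $\Psi$ to the range of $\Psi(\bar{\zeta})$, the point $\bar{\zeta}$ is strictly feasible. Semidefinite duality then gives $U_w\succeq0$ and $u_w\geq0$ such that $f_w=\tr(U_w\Psi)+u_w$ on $\mathcal{Z}$. This is a factorization of order at most $m+1$.

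For a union, assign each $P^v$ to one of the sets that contain it. Place the resulting factorizations in diagonal blocks, with $Y(v)$ equal to zero outside its own block.\qed
\end{pf}

\begin{lemma}\label{l:code}
Let $1\leq D\leq\ell\leq n$, $n\geq4$, and $k=8D\lceil\log n\rceil$. There is a matrix $\Phi\in\mathbb{F}_2^{\ell\times k}$ with at most $8\ell\lceil\log n\rceil$ ones, any $D$ rows of which are linearly independent.
\end{lemma}

\begin{pf}
Set each entry to one independently with probability $1/(2D)$. A given set of $j$ rows, $1\leq j\leq D$, sums to zero with probability
\[
\left(\frac{1+(1-1/D)^j}{2}\right)^k\leq\left(1-\frac{j}{4D}\right)^k\leq n^{-2j}.
\]
Some such set sums to zero with probability at most $\sum_{j\geq1}n^{-j}<1/2$. The expected number of ones is $4\ell\lceil\log n\rceil$, and twice this number is exceeded with probability at most $1/2$.\qed
\end{pf}

\begin{theorem}\label{th:lower}
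Suppose Assumption~\ref{a:r} holds. There is a constant $c>0$, depending only on $\underline{\mu}$, $\overline{\mu}$, and $y$, with the following property. Whenever $3n\leq m\leq2^n$, there is an allocation gradostat with $n$ tanks for which every relaxation $\mathcal{R}$ of size at most $m$ satisfies
\[
\gap(\mathcal{R})\geq\frac{c}{\log^{7/2}n}\sqrt{\frac{n}{\log m}}.
\]
\end{theorem}

\begin{pf}
Let $c_2\in(0,1]$ be a small constant, and set
\[
d=\lceil4\log m\rceil,\quad k=32d\lceil\log n\rceil,\quad\lambda=k\lceil\log n\rceil,\quad q_0=\sqrt{\frac{c_2n}{\lambda\log n}}.
\]
Since $\lambda=O(\log m\log^2n)$, it suffices to obtain a gap of at least a constant times $q_0/\log^2n$. Every gap is at least one, so we may assume that $q_0\geq2\log^2n$. This forces $n\geq4/c_2$, and we may therefore treat $n$ as large. Let $q$ be the power of two in $(q_0/2,q_0]$, and let $\ell=\lambda q$. Then $q\geq\log^2n$ and $\ell q\leq c_2n/\log n$.

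\emph{The code.} Let $\Sigma=\mathbb{F}_2^{\log q}$, and take $\Phi$ from Lemma~\ref{l:code} with $D=4d$. A seed $\xi\in\Sigma^k$ defines the word $v_i=\sum_j\Phi_{ij}\xi_j$. Let $\mathcal{C}$ be the set of these words. If the seed is uniform, any $4d$ coordinates of $v$ are independent and uniform. Moreover, $|\mathcal{C}|\leq q^k\leq2^\lambda$.

\emph{The gradostat.} The bits of $v$ can be computed from the at most $\lambda$ bits of the seed with $O(\ell\log n\log q)=O(\ell q)$ two-input gates. The indicators $\mathbf{1}[v_i=\sigma]$ take at most $2q$ further gates for each $i$, arranged in a binary tree. Give each seed bit and each gate a variable, and describe each gate with at most four clauses. This yields a formula with $O(\ell q)$ variables and clauses, and with at most three literals per clause. Its satisfying assignments are exactly the evaluations of the circuit.

Apply Theorem~\ref{th:sim} with $\delta=1/q$. The gradostat has $O(\ell q\log n)$ tanks, which is at most $n$ if $c_2$ is small enough. Add isolated tanks fed with pure water to reach $n$.

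Write $P_{i\sigma}$ for the production of the collector that belongs to $\mathbf{1}[v_i=\sigma]$. For $w\in\Sigma^\ell$, let $\mathcal{M}_w$ consist of the $\ell$ collectors $(i,w_i)$. The first property in Theorem~\ref{th:sim} gives, for each $v\in\mathcal{C}$, a point $P^v\in\mathcal{K}$ with $P^v_{i\sigma}\geq\kappa\mathbf{1}[v_i=\sigma]$. The second gives
\[
\opt(\mathcal{M}_w)\leq\max_{v\in\mathcal{C}}A(w,v)+\lambda.
\]

\emph{The true optimum.} Let $\mathcal{W}$ be the set of words $w$ with $A(w,v)\leq4\lambda$ for all $v\in\mathcal{C}$. Then
\begin{equation}\label{e:true}
\opt(\mathcal{M}_w)\leq5\lambda,\qquad w\in\mathcal{W}.
\end{equation}
For fixed $v$ and uniform $w$, we have $\E\,2^{A(w,v)}=(1+1/q)^\ell\leq2^{2\lambda}$. By Markov's inequality and a union bound, the fraction of words outside $\mathcal{W}$ is $\varepsilon\leq2^{-\lambda}\leq n^{-8}$.

\emph{The relaxed optimum.} Let $\mathcal{R}$ be a relaxation of size at most $m$, and let
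\[
b=\frac{1}{\kappa}\max_{w\in\mathcal{W}}\,\sup_{P\in\mathcal{R}}P(\mathcal{M}_w),\qquad\rho=\frac{c_1}{\log^2d}\geq\frac{c_1}{\log^2n}.
\]
We claim that $b\geq\rho\ell/2$. This is clear if $b>\ell$, so suppose that $b\leq\ell$. For $w\in\mathcal{W}$ and $v\in\mathcal{C}$,
\[
b-A(w,v)=\left(b-\frac{P^v(\mathcal{M}_w)}{\kappa}\right)+\sum_{i,\sigma}\mathbf{1}[w_i=\sigma]\left(\frac{P^v_{i\sigma}}{\kappa}-\mathbf{1}[v_i=\sigma]\right).
\]
By Lemma~\ref{l:factor}, the first term has a semidefinite factorization of order at most $2m$. The sum consists of $\ell q\leq n$ products of a nonnegative function of $w$ and a nonnegative function of $v$. Hence $b-A(w,v)$ has a factorization of order at most $3m$. Since $n$ is large, Lemma~\ref{l:rank} gives
\[
b/\ell\geq\rho-9m^22^{-d}-2q\sqrt{\varepsilon}\geq\rho-n^{-2}-2n^{-3}\geq\rho/2.
\]
Combining the claim with (\ref{e:true}), we obtain
\[
\gap(\mathcal{R})\geq\frac{\kappa\rho\ell/2}{5\lambda}=\frac{\kappa\rho q}{10}\geq\frac{\kappa c_1q_0}{20\log^2n},
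\]
as required.\qed
\end{pf}

Theorems~\ref{th:upper} and~\ref{th:lower} differ by a factor of $O(\log^4n)$ at every size. The two ends of the range give the following.

\begin{corollary}
Fix Monod or Contois kinetics and a yield.
\begin{itemize}
\item For each fixed $a\geq2$, the best gap that relaxations of size $n^a$ guarantee on all gradostats with $n$ tanks is between $\Omega(\sqrt{n}/\log^4n)$ and $\sqrt{n}$.
\item For each fixed $\Gamma\geq1$, there are allocation gradostats on which a gap of at most $\Gamma$ requires size $2^{\Omega(n/\log^7n)}$. On these, a mixed-binary SOCP or semidefinite program of polynomial order needs $\Omega(n/\log^7n)$ binary variables to reach that gap.
\end{itemize}
\end{corollary}

\begin{pf}
For the first claim, use Theorem~\ref{th:upper} with $d=1$ and Theorem~\ref{th:lower} with $m=n^a$. For the second, let $n$ be large and use Theorem~\ref{th:lower} with $\log m=\lfloor c^2n/(4\Gamma^2\log^7n)\rfloor$. Each binary variable at most doubles the size.\qed
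\end{pf}

Three comments delimit these results. First, the lower bound is asymptotic and concerns networks designed to be hard, with the network depending on $m$. It does not predict the gap on a particular small plant. Second, a size bound of this kind is only meaningful if the constraints are independent of the capture set, since otherwise one cut gives the exact value. Third, the cuts in Theorem~\ref{th:upper} are hard to compute in general. Applying Theorem~\ref{th:sim} to a formula with an extra variable that is forced to be true shows that it is NP-hard to distinguish $\opt(\{j\})\geq\kappa$ from $\opt(\{j\})\leq\kappa/2$.

\section{Conclusions}

We have determined, up to powers of $\log n$, the worst-case trade-off between size and gap for conic relaxations of the gradostat that serve all capture sets. For Monod and Contois growth the gap is $\sqrt{n/\log m}$. Underestimators, convex envelopes, lift-and-project hierarchies, and piecewise formulations are all subject to this bound when they are written with linear, second-order cone, or semidefinite constraints.

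Several questions remain. We do not know the correct power of $\log n$, or whether the networks found in practice, such as trees and networks of small treewidth, admit constant gaps at polynomial size. Our construction also relies on the amplification of biomass, and so it says nothing about the constant biomass model of~\cite{TR}.

\end{document}
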